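# RANDOMIZED COORDINATE DESCENT FOR ASYMMETRIC NONLINEAR SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the solution of an unconstrained system $f(x)=0$ by correcting, at each iteration, one of $n$ blocks of variables chosen at random. The map is uniformly monotone, its Jacobians have asymmetry angle at most $\theta<\pi/2$, and their symmetric parts are bounded by a fixed matrix $Q$.

We show that the method converges globally when each block takes the steplength determined by its own diagonal block of $Q$, reduced by a factor of order $\ln n$. For fixed $\theta$, the work bound is that of convex minimization up to logarithmic factors, although no objective function need exist. With a cyclic order, a reduction of order $n$ can be necessary.

We also show that some power of $\ln n$ must be lost. For every $\theta>0$ and all large $n$, there is a smooth nonlinear system on which longer steps, including exact coordinate steps, diverge in mean square. This loss does not occur for affine systems. Finally, we accelerate the method. When the squares of the Jacobians are positive definite, the accelerated method uses $n\kappa^{2/3}$ block evaluations up to logarithmic factors, where $\kappa$ is the average block curvature divided by the modulus of monotonicity.

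KEYWORDS: asymmetric systems, monotone maps, coordinate descent, Gauss-Seidel method, sectorial matrices.

## 1. INTRODUCTION

Large equilibrium models are often solved by adjusting one group of variables at a time. When the equilibrium conditions come from a convex minimization problem, this practice is easy to justify. Each group can take a step suited to its own curvature, regardless of its coupling to the other groups, because every such step lowers the objective function. With a random order of adjustment, the work depends on the average curvature of the groups rather than on the largest curvature of the whole problem (Leventhal and Lewis [2010], Nesterov [2012]). With $n$ groups, the saving can be a factor of $n$.

Hammond and Magnanti [1985] asked whether optimization algorithms continue to converge, and how fast, when the Jacobian of the problem map is asymmetric. They showed that steepest descent solves a positive definite system $Mx=b$ if $M^2$ is positive definite, and they obtained a local result for nonlinear maps. We consider their question for coordinate methods. Can each group still choose its step from its own curvature? Does the saving of a factor of $n$ survive?

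Existing results give partial answers.

- Random block methods for nonexpansive or cocoercive maps need no symmetry (Combettes and Pesquet [2015], Peng et al. [2016]), but their steps are governed by a constant for the entire map.
- Bounds for variance-reduced methods depend on a mean-square Lipschitz constant that includes all of the coupling (Alacaoglu and Malitsky [2022]).
- For linear systems, Frommer and Szyld [2023] use generalized diagonal dominance. Avrachenkov, Gregoris and Litvak [2026] require, for single-coordinate updates, an asymmetry that vanishes with the dimension.
- Among accelerated methods, those of Azizian et al. [2020] have local guarantees, while Chen and Wei [2023] and Lee, Ryu and Yun [2026] use a given splitting of the map into a gradient and a remainder.

We show that, for unconstrained systems satisfying assumption (A) below, the saving survives up to logarithmic factors for every fixed asymmetry angle. Section 2 treats affine examples and shows why the order of adjustment matters. Section 3 proves global convergence for nonlinear maps. Section 4 shows that a logarithmic loss in the steplength is unavoidable, although it does not determine the exact power of the logarithm. Section 5 accelerates the method.

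We end this section with notation. Let $\hat J=\frac12(J+J^T)$, let $|x|$ be the Euclidean norm, and let $|x|_Q^2=x^TQx$. For $0<\theta<\pi/2$, a real matrix $J$ is *$\theta$-sectorial* if

$$|u^TJv-v^TJu|\le\tan\theta\,(u^TJu+v^TJv)\quad\text{for all }u,v.\tag{1}$$

Equivalently, its numerical range lies in the sector $|\arg\lambda|\le\theta$. We call $\theta$ an *asymmetry angle* for $J$. The property is preserved by sums and by the operation $J\mapsto A^TJA$. Our assumption is the following.

**(A)** The map $f:R^d\to R^d$ is continuously differentiable. For every $x$, the Jacobian $J(x)$ is $\theta$-sectorial and $\mu I\preceq\hat J(x)\preceq Q$, where $\mu>0$ and $Q$ is a fixed symmetric matrix.

Such a map has a unique zero $x^*$. A matrix bound of this kind is customary for coordinate methods (Qu and Richtárik [2016]). For nonlinear maps it is stronger than a bound on the diagonal blocks alone.

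The variables are divided into $n$ blocks, and we choose numbers $L_i\ge\|Q_{ii}\|$. Let $\bar L$ be their average and $\kappa=\bar L/\mu$. A *block evaluation* computes one block $f_i(x)$. The letters $c$ and $C$ denote positive absolute constants. A subscript $\theta$ permits dependence on $\theta$.

## 2. BACKGROUND AND MOTIVATION

**Randomized Coordinate Descent Algorithm**

Step 0: Choose $x^0$, probabilities $p_i>0$, and a relaxation factor $\omega>0$. Set $k=0$.

Step 1: *Block Choice.* Draw $i$ with probability $p_i$, independently of the past.

Step 2: *Correction.* Set $x_i^{k+1}=x_i^k-(\omega/L_i)f_i(x^k)$, and leave the other blocks unchanged. Increase $k$ and return to Step 1. □

We first record some consequences of (1). Write $e(x,y):=(f(x)-f(y))^T(x-y)$.

**Lemma 1**

(a) If $J$ is positive definite and $\theta$-sectorial, then $|v^TJu|\le\sec\theta\,|u|_{\hat J}|v|_{\hat J}$.

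(b) Under (A), $\mu|x-y|^2\le e(x,y)\le|x-y|_Q^2$, and

$$|v^T(f(x)-f(y))|\le\sec\theta\;e(x,y)^{1/2}|v|_Q.\tag{2}$$

(c) If $J$ and $J^2$ are positive definite, then $J$ is $\pi/4$-sectorial.

**Proof**

Let $K=J-\hat J$ and $\tilde K=\hat J^{-1/2}K\hat J^{-1/2}$. Condition (1) says that $\|\tilde K\|\le\tan\theta$. Since $\tilde K$ is skew, $\|I+\tilde K\|\le\sec\theta$, which gives (a). Part (b) follows by averaging the Jacobian over the segment $[x,y]$.

For (c), the identity $u^TJ^2u=|\hat Ju|^2-|Ku|^2$ gives $\|K\hat J^{-1}\|<1$. The normal matrix $\tilde K$ is similar to $K\hat J^{-1}$, so $\|\tilde K\|<1$. □

Thus the Hammond-Magnanti condition implies an asymmetry angle of $\pi/4$. The next example shows that no positive angle, however small, permits long steps in a cyclic order when $n$ is large.

**Example 1**

Let $n\ge3$, $\phi=2\pi/n$ and $\sigma=\tan\theta$. Let $A$ have columns $(\cos j\phi,\sin j\phi)^T$, $j=0,\dots,n-1$, and put

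$$M=A^T\begin{bmatrix}1&\sigma\\-\sigma&1\end{bmatrix}A.$$

This matrix is $\theta$-sectorial and has unit diagonal. Apply Step 2 to $f(x)=Mx$ in cyclic order, with $L_i=1$. In a frame that turns through $\phi$ at each step, $Ax$ is multiplied by

$$G=\begin{bmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{bmatrix}\begin{bmatrix}1-\omega&-\omega\sigma\\0&1\end{bmatrix}.$$

Since $\det(I-G)=\sin\phi\,[(2-\omega)\tan(\pi/n)-\omega\sigma]$, a sweep has an eigenvalue greater than one whenever $\omega\ge2\cot\theta\tan(\pi/n)$. The instability persists for the positive definite matrix $(1-t)M+tI$ with $t>0$ small. A cyclic order can therefore require $\omega=O_\theta(1/n)$. □

For affine maps, a random order removes the dependence on $n$.

**Proposition 1**

Let $f(x)=Mx-b$, where $M$ is positive definite, is $\theta$-sectorial, and has unit diagonal. With scalar blocks, $L_i=1$ and $p_i=1/n$, the algorithm converges in mean square if $\omega<2\cos^2\theta$.

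**Proof**

The second moment matrix of the error evolves by the map

$$V\mapsto V-\tfrac{\omega}{n}(MV+VM^T)+\tfrac{\omega^2}{n}\operatorname{diag}(MVM^T).$$

This map preserves positive semidefiniteness, so its spectral radius $\rho$ has an eigenvector $V\succeq0$. Put $R=MVM^T$, and let $y_i$ be column $i$ of $M^{-1}R$. Lemma 1(a) gives $R_{ii}^2\le\sec^2\theta\,y_i^TMy_i$. Taking the trace of the eigenvalue equation against $R$ yields

$$(\rho-1)\operatorname{tr}(RV)\le\tfrac{\omega}{n}(\omega\sec^2\theta-2)\sum_iy_i^TMy_i<0.$$

Since $\operatorname{tr}(RV)\ge0$, we have $\rho<1$. □

This argument uses a closed equation for second moments, which nonlinear maps do not provide. Section 4 shows that its conclusion also fails for them.

## 3. RANDOM DESCENT FOR PROBLEMS WITH NONLINEAR MAPS

### 3.1 A Substitute for the Objective Function

The integral of a gradient around a closed curve vanishes. The next lemma replaces this identity by an inequality, and includes an exponential weight that will produce a linear rate of convergence. The proof adapts the extension method used for fractional Laplacians (Caffarelli and Silvestre [2007]). The inequality plays the role of the multipliers of Zames and Falb [1968], which Lessard, Recht and Packard [2016] applied to gradient methods.

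**Lemma 2**

Let $f$ satisfy (A) with $f(0)=0$, and let $\delta>0$. Let $\mathcal R$ be the Fourier multiplier with symbol

$$R(\lambda)=(\lambda^2\tan^2\theta+\delta^2\sec^2\theta)^{1/2}.$$

If $X,X'\in L^2(R;R^d)$ and $F(t)=e^{\delta t}f(e^{-\delta t}X(t))$, then

$$\int F^T(X'+\mathcal RX)\,dt\ge0.\tag{3}$$

**Proof**

Since $f$ is Lipschitz, we may assume by density that the Fourier transform of $X$ is smooth and compactly supported. Put $\sigma=\tan\theta$ and $k(\lambda)=(\delta+R(\lambda))/\sigma$. For $y\ge0$, obtain $Y(\cdot,y)$ from $X$ by applying the multiplier $e^{-yk(\lambda)}$. Define

$$u=e^{-\delta t}Y,\qquad V_1=e^{2\delta t}(\sigma u_t+u_y),\qquad V_2=e^{2\delta t}(\sigma u_y-u_t).$$

The identity $\sigma(k^2-\lambda^2-\delta^2)=2\delta k$ gives $\partial_tV_1+\partial_yV_2=0$. Hence, with $J=J(u)$,

$$\partial_t(f(u)^TV_1)+\partial_y(f(u)^TV_2)=e^{2\delta t}\big[\sigma(u_t^TJu_t+u_y^TJu_y)+u_y^TJu_t-u_t^TJu_y\big],$$

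which is nonnegative by (1).

The fluxes are bounded by a constant times $|Y|(|Y|+|\nabla Y|)$, so they decay rapidly. Integration over $y>0$ gives $-\int f(u)^TV_2\,dt\ge0$ on $y=0$. This is (3). □

### 3.2 Convergence of Random Descent Methods

We consider any iteration $x^{k+1}=x^k-\omega g^k$ whose random directions satisfy

$$E_kg^k=f(x^k),\qquad E_k|g^k|_Q^2\le|f(x^k)|^2,\qquad E_k|g^k|^2\le T|f(x^k)|^2.\tag{4}$$

Here $E_k$ is expectation given the past, and $T\ge1$. An argument based on the Euclidean distance to $x^*$ gives a steplength of order $1/T$. The following theorem allows order $1/\ln T$.

**Theorem 1**

Let $f$ satisfy (A) with $Q\preceq I$ and with a modulus $\nu\le1/T$ in place of $\mu$. Assume (4). There is an absolute constant $C_0$ such that, if

$$\omega\,\big[1+C_0\tan\theta\sec^2\theta\,\ln(2T\sec\theta)\big]\le\tfrac32,\tag{5}$$

then for every $x^0$ and $k$,

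$$E|x^k-x^*|^2\le C\Big(\frac{\sec\theta}{\omega\nu}\Big)^2\exp(-c\,\omega\nu k\cos\theta)\,|x^0-x^*|^2.\tag{6}$$

**Proof**

Take $x^*=0$, and write $s=\sec\theta$ and $\sigma=\tan\theta$. We require $C_0\ge2$, so that $\omega s^2\le3/2$. For a constant $c_1\in(0,1]$ to be chosen later, put

$$\epsilon=c_1/s,\qquad\delta=c_1\epsilon\omega\nu/6,\qquad a=e^\delta,\qquad N=\lceil T/\epsilon^2\rceil.$$

Then $\delta N\le1/2$. Until the last step, the constants $C$ do not depend on $c_1$ or $C_0$.

*Weighted sequences.* Fix $k_0$. For $k\ge k_0$, replace $g^k$ by $f(x^k)$; this preserves (4). By (2), $|f(x)|^2\le s^2e(x,0)$, and so $|x^{k+1}|^2\le(1-\omega\nu/2)|x^k|^2$ for $k\ge k_0$. The sequences

$$X_k=a^kx^k,\qquad F_k=a^kf(x^k),\qquad D_k=X_{k+1}-X_k$$

are therefore square summable. We take $x^k=0$ for $k<0$.

Write $\langle U,V\rangle=\sum_kE\,U_k^TV_k$, and define $\|U\|$ and $\|U\|_Q$ accordingly. Put $\Phi=\|F\|$. It suffices to show that $\epsilon\omega\Phi\le|x^0|$. Indeed, $\|X\|\le\Phi/\nu$, so this gives (6) for $k=k_0$.

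Suppose instead that $|x^0|<\epsilon\omega\Phi$. We have

$$D=-\omega F+\xi+r,$$

where $\xi_k=-\omega a^{k+1}(g^k-f(x^k))$ and $r_k=(a-1)(X_k-\omega F_k)$ for $k\ge0$, $r_{-1}=x^0$, and all other terms of $\xi$ and $r$ vanish. The $\xi_k$ are martingale differences. From (4),

$$\delta\|X\|+\|r\|\le C\epsilon\omega\Phi,\quad\|\xi\|_Q\le C\omega\Phi,\quad\|\xi\|\le C\sqrt T\omega\Phi,\quad\|D\|_Q\le(1+C\epsilon)\omega\Phi.\tag{7}$$

*Application of Lemma 2.* Let $X(t)$ interpolate the $X_k$ linearly. Put $f^t(X)=e^{\delta t}f(e^{-\delta t}X)$ and $F(t)=f^t(X(t))$. Each $f^t$ satisfies the same assumptions as $f$, and $f^t(e^{\delta(t-j)}X_j)=e^{\delta(t-j)}F_j$. Hence (2) gives, for $|t-j|\le1$,

$$|v^T(f^t(X_j)-F_j)|\le Cs\delta|X_j||v|_Q,\qquad|v^T(F(t)-f^t(X_j))|\le s|X(t)-X_j|_Q|v|_Q.\tag{8}$$

For $j\le t\le j+1$ we also have $D_j^T(F(t)-f^t(X_j))\le(t-j)|D_j|_Q^2$. Since $\langle F,\xi\rangle=0$,

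$$E\!\int F^TX'\,dt\le\langle F,D\rangle+\tfrac12\|D\|_Q^2+Cs\delta\|X\|\|D\|_Q\le\big(-1+\tfrac\omega2+Cs\epsilon\big)\omega\Phi^2.$$

Next, $\mathcal RX=\sigma\mathcal HX'+\mathcal R_0X$, where $\mathcal H$ is the Hilbert transform and $\|\mathcal R_0\|\le s\delta$. By (8), $E\int|F|^2dt\le C\Phi^2$. Thus $\mathcal R_0$ contributes at most $Cs\epsilon\omega\Phi^2$ to the expectation of (3).

In $E\int F^T\mathcal HX'dt$, replace $F(t)$ by $F_j$ for $|t-j|<1/2$. Because $\mathcal H$ is an isometry that acts componentwise, (7) and (8) bound the error by $Cs\omega^2\Phi^2$. The resulting expression is $\langle F,\mathcal KD\rangle$, where

$$(\mathcal KD)_j=\sum_{l\ge1}K_l(D_{j-l}-D_{j+l-1}),\qquad K_l=\frac1\pi\,\mathrm{p.v.}\!\int_{-1}^1\frac{1-|u|}{l-\frac12+u}\,du.$$

Here $K_1=3\ln3/(2\pi)$, the $K_l$ decrease, and $0<K_l\le1/l$. Lemma 2 now yields

$$\big(1-\tfrac\omega2-Cs\epsilon-C\sigma s\omega\big)\,\omega\Phi^2\le\sigma\langle F,\mathcal KD\rangle.\tag{9}$$

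Split $\mathcal K=\mathcal K'+\mathcal K''$, using the coefficients $K_l'=(K_l-K_{N+1})_+$ and $K_l''=\min(K_l,K_{N+1})$. Both operators have norm at most $9$. To see this, let $k_l\in[0,1/l]$ be nonincreasing. At a frequency $|\lambda|\le\pi$, the symbol has modulus $2|\sum_lk_l\sin((l-\frac12)\lambda)|$. The terms with $l\le1/|\lambda|$ contribute at most $1$ to the sum, and summation by parts bounds the rest by $\pi$.

*Long lags.* Put $\gamma_m=\sum_jE\,F_j^TF_{j-m}$, so that $|\gamma_m|\le\Phi^2$. Summation by parts gives

$$|\langle F,\mathcal K''F\rangle|=\Big|\sum_lK_l''(\gamma_l-\gamma_{l-1})\Big|\le2\Phi^2/N.$$

Orthogonality of the $\xi_k$ gives $\|\mathcal K''\xi\|^2=2\sum_l(K_l'')^2\|\xi\|^2\le4\|\xi\|^2/N$. By (7) and the choice of $N$,

$$\langle F,\mathcal K''D\rangle\le C\epsilon\omega\Phi^2.\tag{10}$$

*Short lags.* Write $\mathcal K'=\sum_{m=1}^Nw_m\mathcal A_m$, where $w_m=K_m-K_{m+1}\ge0$ and

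$$(\mathcal A_mD)_j=\sum_{l=1}^m(D_{j-l}-D_{j+l-1})=2X_j-X_{j-m}-X_{j+m}.$$

Expanding the products shows that

$$e_m:=\sum_ja^{2j-m}E\,e(x^j,x^{j-m})=\langle F,\mathcal A_mD\rangle+(2\cosh\delta m-2)\langle F,X\rangle.\tag{11}$$

In particular, $\langle F,\mathcal A_mD\rangle\le e_m$.

We bound $e_m$ by substituting $D=-\omega F+\xi+r$. The first term telescopes, and (2) gives

$$-\omega\langle F,\mathcal A_mF\rangle=\omega(\gamma_0-\gamma_m)\le\frac\omega2\sum_ja^{2j-m}E|f(x^j)-f(x^{j-m})|^2\le\frac{\omega s^2}2e_m\le\frac34e_m.$$

For the second term, put $\Xi_j=\xi_{j-m}+\dots+\xi_{j-1}$. The vector $F_j$ is uncorrelated with $\xi_k$ for $k\ge j$, and $f(x^{j-m})$ is uncorrelated with $\Xi_j$. Therefore (2) gives

$$\langle F,\mathcal A_m\xi\rangle=\sum_ja^jE\,(f(x^j)-f(x^{j-m}))^T\Xi_j\le s\sqrt{a^me_m}\,\sqrt m\,\|\xi\|_Q\le\frac{e_m}8+Cs^2m\omega^2\Phi^2.$$

Substitution in (11) yields

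$$e_m/8\le Cs^2m\omega^2\Phi^2+\langle F,\mathcal A_mr\rangle+C\delta^2m^2\langle F,X\rangle.$$

Multiply by $w_m$ and sum over $m\le N$. Since $\sum mw_m\le1+\ln N$, $\sum m^2w_m\le2N$ and $\|\mathcal K'\|\le9$, we obtain

$$\langle F,\mathcal K'D\rangle\le Cs^2(1+\ln N)\omega^2\Phi^2+C\epsilon\omega\Phi^2.\tag{12}$$

*Conclusion.* Inequalities (9), (10) and (12) imply

$$1\le\tfrac\omega2+C\sigma s^2\omega(1+\ln N)+Cc_1.$$

Choose $c_1$ so that the last term is at most $1/8$. Then $1+\ln N$ is at most an absolute multiple of $\ln(2Ts)$. For $C_0$ sufficiently large, (5) bounds the sum of the first two terms by $3/4$. This is a contradiction. □

### 3.3 Convergence of the Coordinate Method

**Theorem 2**

Let $f$ satisfy (A). Put $T=1/\min_ip_i$ and $\nu=\mu\min_i(p_i/L_i)$, and let $G$ be block diagonal with blocks $(L_i/p_i)I$. If $\omega$ satisfies (5), then randomized coordinate descent satisfies (6) in the norm $|\cdot|_G$. In particular, it converges to $x^*$ almost surely from every starting point.

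**Proof**

Replace $f(x)$ by $G^{-1/2}f(G^{-1/2}x)$. The new map is $\theta$-sectorial with modulus $\nu$, and $\nu\le1/T$ because $\mu\le L_i$. Its matrix bound satisfies $Q_{ii}\preceq p_iI$. Hence $|x|_Q\le\sum_i\sqrt{p_i}\,|x_i|\le|x|$.

In the new variables, $g^k$ equals $f_i(x^k)/p_i$ in the chosen block and vanishes elsewhere. Conditions (4) follow, and Theorem 1 applies. Almost sure convergence follows because the bounds (6) are summable. □

**Corollary**

Under (A), take $p_i=(L_i+\bar L)/(2n\bar L)$ and the largest $\omega$ allowed by (5). For $0<\varepsilon\le1/2$, the algorithm attains $E|x^k-x^*|^2\le\varepsilon^2|x^0-x^*|^2$ after

$$O_\theta\big(n\kappa\,\ln(2n)\,\ln(n\kappa/\varepsilon)\big)$$

block evaluations. Moreover, the full step $\omega=1$ satisfies (5) if $\theta\le c/\ln(2n)$.

**Proof**

We have $T\le2n$, $\nu\ge1/(2n\kappa)$, and $\mu I\preceq G\preceq2n\bar LI$. □

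**Example 2**

Suppose that the blocks are scalar, that $\theta$ and $\mu$ are fixed, and that the symmetric parts of the Jacobians are comparable to $Q=I+\mathbf{11}^T$. This occurs when every variable contributes to a common aggregate. The general bounds based on cocoercivity are then of order $n^2$ block evaluations, and those based on variance reduction are of order $n^{3/2}$ at best. The corollary gives order $n$, up to logarithmic factors. □

## 4. THE NEED FOR A LOGARITHMIC REDUCTION OF THE STEPLENGTH

Proposition 1 might suggest that the logarithm in (5) is an artifact of the proof. We now show that some power of it is necessary.

The construction has two parts. The first is a matrix that turns a random disturbance in one coordinate into a much larger residual spread over many coordinates. It is a finite version of the phenomenon in McIntosh's [1972] counterexample to the abstract Kato square root problem. The second is a small nonlinear term that collects the dispersed error and returns it to its source.

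**Theorem 3**

Fix $0<\theta<\pi/2$. For all sufficiently large $n$ there is a smooth map $f:R^n\to R^n$ with the following properties.

(i) It satisfies (A) with $\mu=1/2$ and $Q_{ii}\le3$. All derivatives $\partial f_i/\partial x_i$ equal the same constant, which lies in $[1,2]$.

(ii) Consider the iteration $x_i\leftarrow x_i-hf_i(x)$, with $i$ chosen uniformly. If

$$C_\theta\Big(\frac{\ln\ln n}{\ln n}\Big)^{2\theta/(3\pi)}\le h\le1,$$

then $\sup_kE|x^k|^2=\infty$ for some starting point.

In particular, the method that solves a randomly chosen equation exactly for its own variable can diverge in mean square at every positive asymmetry angle.

**Proof**

*Construction.* Let $\gamma=\theta/\pi$, and let $m$ be the largest integer with $6m^m\le n$. Then $m\ge c\ln n/\ln\ln n$. Define the $m\times m$ matrix

$$B_{jk}=\frac{\sin\theta}{\pi(k-j+\gamma)}=\frac1{2\pi}\int_0^{2\pi}e^{i\gamma(\pi-t)}e^{-i(k-j)t}\,dt.$$

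The integral shows that $B$ is $\theta$-sectorial, that $\|B\|\le1$, and that $\hat B\succeq(\cos\theta)I$. The diagonal entries equal $\beta=\sin\theta/\theta$.

Choose $b>0$ so that $v=bB^{-1}\mathbf 1/\sqrt m$ satisfies $v^TBv=\beta$. Both $b$ and $|v|$ lie between positive constants that depend only on $\theta$.

Form an $m\times n$ matrix $A$ with the following columns:

- $n_j=m^{m+1-j}$ copies of the unit vector $e_j$, for $j=1,\dots,m$;
- two copies of $v$, whose coordinates we label $+$ and $-$;
- zero columns in the remaining positions, of which there are at least $n/2$.

Let $\Pi$ be the projection onto the coordinates of the zero columns. Let $x'$ be $x$ with the coordinates $\pm$ deleted. With $\epsilon=\frac13\sin\theta$, define

$$\varphi(x)=\sqrt{1+|x'|^2}-1,\qquad f(x)=x+A^TBAx+\beta\Pi x+\epsilon\varphi(x)(e_+-e_-).$$

The Jacobian of the last term has norm at most $\frac12\sin\theta$, so its sum with $I$ is $\theta$-sectorial. Thus (i) holds with $Q=\frac32I+A^T\hat BA+\beta\Pi$ and $\partial f_i/\partial x_i=1+\beta$.

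*Two estimates.* Put $\tau=h/n$, $q=1/(1+\tau)$ and $r^k=f(x^k)$. In this proof let $\langle u,w\rangle=\tau\sum_{k\ge0}q^kE\,(u^k)^Tw^k$, with corresponding norm $\|\cdot\|$. Choose $x^0$ in the range of $\Pi$ with $\tau|x^0|^2>16$, so that $\|x\|>4$. Suppose that $\|x\|<\infty$.

For every coordinate,

$$E(x_i^{k+1})^2=E(x_i^k)^2-2\tau E\,x_i^kr_i^k+h\tau E(r_i^k)^2.$$

Multiplying by $q^{k+1}$ and summing gives

$$\|x_i\|^2-(x_i^0)^2/q=h\|r_i\|^2-2\langle x_i,r_i\rangle.\tag{13}$$

Summing (13) over $i$ gives $h\|r\|^2\le\|x\|^2+2\|x\|\|r\|$, and hence

$$\|r\|\le3\|x\|/h.\tag{14}$$

For $i=\pm$, equation (13) gives $\|x_\pm\|\le3\|r_\pm\|$. Put $R=\|r_+\|+\|r_-\|$. Since $r_+-r_-=x_+-x_-+2\epsilon\varphi$, we have $\|\varphi\|\le2R/\epsilon$. Since $|x'|\le\varphi+1$,

$$\|x\|\le(2/\epsilon+3)R+2.\tag{15}$$

*Amplification.* Let $y^k=Ax^k$ and $W=I+AA^TB$. Then $y^0=0$ and

$$y^{k+1}=(I-\tau W)y^k+A\xi^k,$$

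where $\xi^k=x^{k+1}-x^k+\tau r^k$ is a martingale difference. Put

$$H_l=A^TB(I-\tau W)^l,\qquad\Gamma=\tau\sum_{l\ge0}q^l|H_lv|^2.$$

The vector $H_lA(x^{k+1}-x^k)$ vanishes with conditional probability at least $1/2$. Its conditional variance is therefore at least half of its conditional second moment. Keeping only the choices $i=\pm$, we find that

$$E|H_lA\xi^k|^2\ge\tfrac12h\tau\,|H_lv|^2\,E\big[(r_+^k)^2+(r_-^k)^2\big].$$

Orthogonality of the $\xi^k$ now gives $\|A^TBy\|^2\ge h\Gamma R^2/8$. On the other hand, the definition of $f$ and (14) give $\|A^TBy\|\le\|r\|+3\|x\|\le6\|x\|/h$. Thus

$$R\le17\,(h^3\Gamma)^{-1/2}\|x\|.$$

Lemma 3 below shows that $\Gamma\ge c_\theta m^{2\gamma}$. If $C_\theta$ is large enough, (15) becomes $\|x\|\le\frac12\|x\|+2$. This contradicts $\|x\|>4$. Hence $\|x\|=\infty$, which proves (ii). Exact coordinate steps correspond to $h=1/(1+\beta)$. □

**Lemma 3**

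For all sufficiently large $m$, $\Gamma\ge c_\theta m^{2\gamma}$.

**Proof**

Assume that $\Gamma$ is finite. Put $u^l=(I-\tau W)^lv$ and

$$\Gamma_j=n_j\tau\sum_lq^l(Bu^l)_j^2.$$

Then $\Gamma\ge\sum_j\Gamma_j$.

Fix $j$, and let $\lambda=n_j-1\ge1$. The series $u=\tau\sum_l(1+\tau\lambda)^{-l-1}u^l$ converges, and $(\lambda I+W)u=v$. Put $g=n_jBu$. By Cauchy's inequality,

$$\Gamma_j\ge n_j\lambda(Bu)_j^2\ge g_j^2/2.$$

The vector $g$ satisfies $B^{-1}g+AA^Tg/n_j=v$. Taking the inner product with $g$ shows that $|g|=O_\theta(1)$. With $z_l=m^{j-l}g_l$, the equation becomes

$$g+Bz=(1-2v^Tg/n_j)Bv.$$

Thus $|z|=O_\theta(1)$ as well. It follows that the vectors $(g_l)_{l<j}$ and $(z_l)_{l>j}$ have norm $O_\theta(1/m)$.

Let $B_j$ be the leading $j\times j$ submatrix of $B$. The first $j$ equations read

$$B_j(z_1,\dots,z_j)^T+g_je_j=b\mathbf 1/\sqrt m+O_\theta(1/m),$$

where the error is measured in norm. Since $z_j=g_j$ and $\|B_j^{-1}\|\le\sec\theta$,

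$$(1+\sec\theta)|g_j|\ge b\,(B_j^{-1}\mathbf 1)_j/\sqrt m-O_\theta(1/m).$$

To evaluate the right side, expand

$$\prod_{k=1}^j\frac{t-k}{t-k-\gamma}=1+\sum_{k=1}^j\frac{w_k}{t-k-\gamma}.$$

Setting $t=1,\dots,j$ shows that $B_j^{-1}\mathbf 1=(\pi/\sin\theta)w$. The last residue is

$$w_j=\gamma\prod_{l=1}^{j-1}(1+\gamma/l)\ge\gamma j^\gamma.$$

Hence $|g_j|\ge c_\theta j^\gamma/\sqrt m$ for large $m$. Summing the bounds on $\Gamma_j$ completes the proof. □

## 5. AN ACCELERATED ALGORITHM

For convex minimization, acceleration reduces $n\kappa$ to $n\sqrt\kappa$ (Lee and Sidford [2013]). We obtain an asymmetric counterpart by using Theorem 2 to solve well-conditioned subproblems inside an outer iteration. This arrangement follows Lin, Mairal and Harchaoui [2015], and the relative error test follows Solodov and Svaiter [1999]. The outer coefficients are suggested by conformal mapping methods for linear systems (Eiermann, Niethammer and Varga [1985]).

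Put $g=f/\bar L$ and

$$\alpha=1-\frac{2\theta}\pi,\quad h=\frac\alpha{32},\quad\delta=\Big(\frac{\alpha^2}{5000\kappa}\Big)^{1/(1+\alpha)},\quad\tau=\frac{\alpha\delta}{16},\quad\rho=\sqrt{1-\tau}.$$

Define coefficients $b_j$ by

$$b(z)=1+\sum_{j\ge1}b_jz^j:=1-h+h\big(1-\rho^2(1-\delta)z\big)^{-\alpha}.$$

**Accelerated Coordinate Algorithm**

Step 0: Choose $x^0$. Set $k=0$.

Step 1: *Extrapolation.* Set $w^k=x^k-\sum_{j=1}^kb_j\,g(y^{k-j})$.

Step 2: *Subproblem.* Apply randomized coordinate descent to $y+g(y)=w^k$ to obtain a point $y^k$ with

$$|y^k+g(y^k)-w^k|\le\tfrac\alpha{12}|g(y^k)|.\tag{16}$$

Step 3: Set $x^{k+1}=w^k-g(y^k)$. Increase $k$ and return to Step 1. □

**Theorem 4**

Let $f$ satisfy (A), and let $0<\varepsilon\le1/2$. Step 2 can be implemented so that the algorithm attains $|y^k-x^*|\le\varepsilon|x^0-x^*|$ using an expected number

$$O_\theta\big(n\,\kappa^{\pi/(2\pi-2\theta)}\ln^2(2n)\,\ln(\kappa/\varepsilon)\big)$$

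of block evaluations. If $J(x)^2$ is positive definite for every $x$, we may take $\theta=\pi/4$, and the exponent is $2/3$.

The proof uses a discrete form of Lemma 2. A function $\sum H_mz^m$ on the unit circle acts on sequences by $(HP)_k=\sum_mH_mP_{k-m}$. Inner products in this section are those of $\ell^2(Z;R^d)$.

**Lemma 4**

There is a harmonic function $\phi$ on the unit disc, odd under conjugation, such that

$$|\phi|\le\theta,\qquad|\phi(\zeta)-(1-\alpha)\arg(1-\zeta)|\le2|1-\zeta|,\tag{17}$$

and such that $M(\zeta)=(1-\zeta)e^{-i\phi(\zeta)}$ has the following property. If $g$ satisfies (A), $g(0)=0$, $P\in\ell^2$ and $S_k=\rho^{-k}g(\rho^kP_k)$, then $\langle S,M(\rho z)P\rangle\ge0$.

**Proof**

Let $\gamma=\theta/\pi$. Take finitely many vectors $c_j\in R^d$ with sum zero. On the upper half-plane, let $U$ be the primitive, vanishing at $i\infty$, of

$$U'(\zeta)=(\tan\pi\zeta)^\gamma\sum_j\frac{c_j}{j-\zeta}.$$

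The boundary singularities have the integrable orders $\gamma-1$ and $-\gamma$, and the sum is $O(|\zeta|^{-2})$. Thus $U$ extends continuously to the real axis, $U=O(1/|\zeta|)$, and $U'$ attains its boundary values in $L^1$.

Put $X=\operatorname{Im}U$ and $Y=\operatorname{Im}(e^{-i\theta}U)$, with $\zeta=t+iy$. Let $J$ be the Jacobian of $g$ at $X$. By the Cauchy-Riemann equations, the exterior derivative of $g(X)^TdY$ has density

$$\sin\theta\,(X_t^TJX_t+X_y^TJX_y)+\cos\theta\,(X_y^TJX_t-X_t^TJX_y)\ge0.$$

Hence $\int_Rg(X)^TdY\ge0$.

On $(k,k+\frac12)$ the function $U'$ is real, so $X$ has a constant value $p_k$. On $(k-\frac12,k)$ the function $e^{-i\theta}U'$ is real, so $Y$ is constant. Integrating $U'$ over these intervals shows that the increments of $Y$ form the sequence $ac$, and that $(1-z)p=\bar ac$, where

$$a_m=\sin\theta\int_0^{1/2}\frac{(\tan\pi u)^\gamma}{m+u}\,du.$$

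For $0<t<2\pi$, comparison of Fourier coefficients gives $a(e^{it})=\sin\theta\,I(1-t/\pi)$, with

$$I(\nu)=\int_0^{\pi/2}e^{i\nu x}\frac{\tan^\gamma x}{\sin x}\,dx.$$

On $[0,1]$, the real part of $I$ decreases to $\pi/(2\sin\frac\theta2)$ and the imaginary part increases to $\pi/(2\cos\frac\theta2)$. Thus $a$ is bounded and bounded away from zero, and the sequences $p$ obtained in this way are dense in $\ell^2$. Writing $\psi=2\arg I$, we conclude that

$$\langle g(p),(1-z)e^{i\psi}p\rangle\ge0\quad\text{for every }p\in\ell^2.\tag{18}$$

The function $\psi$ is odd and $\psi(1)=\theta$. Also,

$$0\le\psi'\le2|I'|/|I|\le\pi\operatorname{Im}I(1)/\operatorname{Re}I(1)\le\pi.$$

Let $\phi$ be the harmonic extension of $-\psi$, and put $\chi=\phi-2\gamma\arg(1-\zeta)$. The boundary values of $\chi$ are $\theta\nu-\psi(\nu)$. They are 1-Lipschitz in $t$ and vanish at $z=\pm1$. The maximum principle on each half-disc gives $|\chi|\le2|\operatorname{Im}\zeta|$, which proves (17).

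It remains to insert the weights. The Fourier series of a Lipschitz function converges absolutely, so $\chi/2=\operatorname{Im}V$ for a bounded analytic function $V$ with real coefficients. Put $A=(1-\zeta)^\gamma e^V$ and $B=(1-\zeta)/A$. These functions are bounded, and $M=B\bar A$. The coefficients of $1/A$ are square summable because $\gamma<1/2$.

Let $p$ have finite support, and fix an integer $j$. The sequence $p'=\bar A^{-1}(1_{k\ge j}\bar Ap)$ lies in $\ell^2$ and agrees with $p$ for $k\ge j$. Applying (18) to $p'$ gives

$$\sum_{k\ge j}(\bar Bg(p))_k^T(\bar Ap)_k\ge0.$$

Multiply by $(1-\rho^2)\rho^{-2j}$ and sum over $j$. With $P_k=\rho^{-k}p_k$, the result is $\langle S,B(\rho z)\overline{A(\rho z)}P\rangle\ge0$. The inequality extends to all $P\in\ell^2$ by continuity. □

**Proof of Theorem 4**

*A scalar inequality.* For $|z|=1$, put $M=M(\rho z)$, $u=1-\rho z$ and $v=\delta+(1-\delta)u$. Define

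$$\Psi=\frac{1-z/\rho}{b(z/\rho)}=\frac{u-\tau}{\rho^2(1-h+hv^{-\alpha})}.$$

This function is analytic on the closed disc. Both $|\Psi|$ and $|M+\tau|$ are at most $3$. We claim that

$$\operatorname{Re}[\bar\Psi(M+\tau)]\ge\frac\alpha2|\Psi|^2-\frac\tau{2\kappa}.\tag{19}$$

Suppose first that $|u|\ge\delta$. Then $|u|/2\le|v|\le2|u|$, and

$$\frac{M+\tau}{u-\tau}=e^{-i\phi}+\xi,\qquad|\xi|\le\frac{\alpha\delta}{4|u|}.$$

Since $\cos\theta\ge\alpha$, the real part of this quantity is at least $3\alpha/4$. Since $\operatorname{Re}v\ge\delta$, the angle $(1-\alpha)\arg u+\alpha\arg v$ has absolute value at most $\pi/2-\alpha\delta/(2|u|)$. Its cosine therefore exceeds $|\xi|$. By (17),

$$\operatorname{Re}[(e^{-i\phi}+\xi)v^{-\alpha}]\ge-2|u||v|^{-\alpha}\ge-4.$$

Hence $\operatorname{Re}[(M+\tau)/\Psi]\ge\rho^2[\frac34(1-h)\alpha-4h]\ge\alpha/2$, which gives (19).

Suppose next that $|u|<\delta$. Then $|M+\tau|\le1.1\delta$ and $|\Psi|\le\min(1.2\delta,\,72\delta^{1+\alpha}/\alpha)$. Thus

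$$\frac\alpha2|\Psi|^2+|\Psi||M+\tau|\le\frac{144\delta^{2+\alpha}}\alpha\le\frac\tau{2\kappa},$$

and (19) again holds.

*The outer iteration.* Take $x^*=0$ and fix $N$. For $0\le k\le N$, put

$$P_k=\rho^{-k}y^k,\qquad\Delta_k=\rho^{-k}(y^k-x^{k+1}).$$

Let $\Delta$ vanish elsewhere, and let $P_k=0$ for $k<0$. Choose the remaining terms of $P\in\ell^2$ so that $((M+\tau)P)_k=0$ for $k>N$. This is possible by the Lax-Milgram theorem, since Lemma 4 applied to the identity map gives $\operatorname{Re}M\ge0$.

Let $Y$ be the sequence with generating function $x^0/b(z/\rho)$, so that $\|Y\|\le2|x^0|$. By Steps 1 and 3, the sequence

$$S'=-\Psi(P-\Delta)+Y$$

agrees for $k\le N$ with the sequence $S$ of Lemma 4. That lemma and uniform monotonicity give

$$\langle S',(M+\tau)P\rangle=\langle S,(M+\tau)P\rangle\ge(\tau/\kappa)\|P\|^2.$$

Together with (19), this implies

$$\frac\tau{2\kappa}\|P\|^2+\frac\alpha2\|\Psi P\|^2\le3\|\Delta\|\|\Psi P\|+6|x^0|\|P\|.$$

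By (16), $\|\Delta\|\le\frac\alpha{12}\|S'\|$, and so $\|\Delta\|\le\frac\alpha9(\|\Psi P\|+2|x^0|)$. The right side above is therefore at most $\frac\alpha3\|\Psi P\|^2+8|x^0|\|P\|$. We conclude that

$$|y^N|\le(16\kappa/\tau)\rho^N|x^0|.$$

Thus $O_\theta(\kappa^{1/(1+\alpha)}\ln(\kappa/\varepsilon))$ outer iterations suffice, and $1/(1+\alpha)=\pi/(2\pi-2\theta)$.

*The subproblems.* The map $y+g(y)-w^k$ satisfies (A) with modulus $1$ and average block constant $2$. Its zero $y^\circ$ satisfies $|w^k-y^\circ|=|g(y^\circ)|$. Since $\|Q\|\le n\bar L$, the map $g$ has Lipschitz constant at most $n\sec\theta$. Hence (16) holds whenever

$$|y^k-y^\circ|\le\frac{\alpha\cos\theta}{48n}|w^k-y^\circ|.$$

By the corollary and Markov's inequality, a run of $O_\theta(n\ln^2(2n))$ steps from $w^k$ achieves this with probability at least $1/2$. Testing (16) takes $n$ block evaluations. Repeating the run until the test succeeds gives the stated expected cost. The last assertion of the theorem follows from Lemma 1(c). □

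## 6. CONCLUSION

For a fixed asymmetry angle, the relaxation factor that a coordinate method can safely use depends on the order of the corrections and on whether the map is affine. For scalar blocks, with uniform sampling and convergence in mean square in the random cases, our results are as follows.

| Problem and order | Safe relaxation factor in the worst case |
|---|---|
| Affine, cyclic | at most $C_\theta/n$ |
| Affine with unit diagonal, random | any $\omega<2\cos^2\theta$ |
| Nonlinear under (A), random | between $c_\theta/\ln n$ and $C_\theta(\ln\ln n/\ln n)^{2\theta/(3\pi)}$ |

A cyclic order can follow the rotation of the vector field and gain energy on every sweep. With a random order, the systematic effect of this rotation cancels. The random fluctuations cost a bounded amount at each dyadic time scale between one step and about $n$ steps, which accounts for the logarithm in Theorem 1.

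We have not determined the exact power of this logarithm. We also do not know whether bounds on the diagonal blocks alone can replace the matrix $Q$, or which steplengths are safe for projected corrections in constrained variational inequalities. Finally, Theorem 4 counts block evaluations and does not include the arithmetic of the extrapolation step.
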